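# The Price of Adversarial Robustness Is the Distance of the Attack Norm from Euclidean

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian mixture models, adversarial robustness lowers standard accuracy and widens the accuracy gap between imbalanced classes. Among linear classifiers, suitable heavy-tailed noise removes both effects, which suggests that their cause lies in the data distribution. In this paper, we determine how much the choice of noise can help, for all measurable classifiers and all attack norms, when the two classes are translates of one distribution. The answer is governed by the Banach–Mazur distance $D$ from the attack norm to a Euclidean norm. For every noise density of bounded variation, there are class centers at which any classifier as robust as a constant one keeps at most a fraction $\mathrm{polylog}(d)/D$ of the Bayes classifier's advantage over guessing. A suitable Gaussian noise always allows a fraction $1/D$. For $\ell_p$ attacks the logarithms disappear, and the exact order is $d^{-|1/2-1/p|}$. Under class imbalance, every log-concave noise admits centers at which the Bayes error is $e^{-\Omega(D)}$ while every such classifier has nearly maximal accuracy disparity. Finally, we characterize when robustness is exactly free. Among positive continuous densities, this happens only for a Euclidean norm with matching elliptical noise.

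## 1. Introduction

Robustness to adversarial perturbations can cost standard accuracy (Tsipras et al., 2019), and the cost can fall unevenly on the classes (Xu et al., 2021). Hu et al. (2023) asked whether these effects are inherent and what causes them. For linear classifiers on a Gaussian mixture, they showed that robustness typically lowers accuracy and, under class imbalance, increases *accuracy disparity*.

Their results on stable distributions point the other way. When the tail index equals the dual index of the attack norm, the optimal robust linear classifier loses no accuracy on balanced classes, wherever the class centers are. Cauchy noise under $\ell_\infty$ attacks is an example, and there robustness can even reduce disparity. This raises a basic question: *does every threat model have a matching noise distribution under which robustness is cheap?* Gaussian calculations cannot settle it. For general noise the optimal robust classifier is nonlinear and has no closed form.

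**Our Contributions.** We answer the question in the negative, and identify the unavoidable cost as the distance $D$ of the attack norm from Euclidean.

- For every norm and every noise of bounded variation, we find class centers at which robustness destroys all but a fraction $\mathrm{polylog}(d)/D$ of the achievable advantage. This is optimal up to logarithms for every norm, and up to constants for every $\ell_p$.
- Under class imbalance, we show that nearly maximal disparity is forced at class separations of order $D$. This threshold is tight for every norm, with no dependence on the dimension. For log-concave noise and for independent stable noise, the Bayes classifier is almost perfect on the same instance when $D$ is large.
- We characterize when robustness is exactly free, both over all classifiers and over linear ones. The heavy-tailed exceptions above turn out to come from the restriction to linear classifiers.

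## 2. Preliminaries

**Problem setup.** Let $d\ge2$. The label $y\in\{\pm1\}$ has imbalance ratio $R:=\Pr(y=-1)/\Pr(y=+1)\ge1$. The input is $X=y\theta+Z$, where the noise $Z\in\mathbb R^d$ is independent of $y$ and has density $g$. After centering, this includes the nondegenerate Gaussian and stable mixtures of Hu et al. (2023). A classifier is any Borel function $f:\mathbb R^d\to\{\pm1\}$.

The adversary uses an arbitrary norm $\|\cdot\|$ and the radius $\varepsilon=\kappa\|\theta\|$, where $\kappa\in(0,1)$. Thus the attack balls around the two centers are disjoint. The ratio $\kappa$ is fixed in Section 3 and may be small.

**Objective functions.** The class-wise losses are
$$\ell^\pm_{\rm std}(f):=\Pr(f(X)\ne y\mid y=\pm1),\qquad \ell^\pm_{\rm rob}(f):=\Pr(\exists\,\|h\|\le\varepsilon:\ f(X+h)\ne y\mid y=\pm1).$$
The robust error sets are analytic, hence Lebesgue measurable. The overall losses $\ell_{\rm std}$ and $\ell_{\rm rob}$ are the averages $(R\ell^-+\ell^+)/(R+1)$. A Bayes classifier $f_{\rm Bayes}$ minimizes $\ell_{\rm std}$.

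We call $f$ **minimally robust** if $\ell_{\rm rob}(f)\le1/(R+1)$, the robust loss of always predicting the majority class. Every optimal robust classifier is minimally robust.

**Accuracy disparity.** Following Hu et al. (2023), let $AD(f):=\ell^+_{\rm std}(f)-\ell^-_{\rm std}(f)$. When $R=1$, the *advantage* of $f$ is $\mathrm{Adv}(f):=\frac12-\ell_{\rm std}(f)$.

**Two geometric quantities.** The *Euclidean distortion* $D$ is the least number for which some inner-product norm $|\cdot|$ satisfies
$$|x|\le\|x\|\le D|x|\quad\text{for all }x. \tag{1}$$
We fix such a norm. For $\ell_p$, $D=d^{|1/2-1/p|}$.

The noise is *regular* if $g$ has bounded variation. This covers log-concave densities, densities with finite Fisher information, and any distribution convolved with a Gaussian. For regular noise, define the norm
$$\|u\|_Z:=\lim_{t\downarrow0}\frac1t\int|g(x+tu)-g(x)|\,dx,$$
which is the total variation of the measure $\partial_ug$. We call $\|\theta\|_Z$ the *separation* of the classes. For Gaussian noise it is $\sqrt{2/\pi}$ times the Mahalanobis norm of $\theta$. Taking difference quotients shows that every bounded Lipschitz function $F$ satisfies
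$$|\mathbb E\,\partial_uF(Z)|\le\|u\|_Z\sup|F|. \tag{2}$$

**Notation.** We write $\|\cdot\|_*$ for the dual norm and $\Phi$ for the standard normal distribution function. In bounds, $c$ and $C$ are positive universal constants.

## 3. Non-Euclidean Attacks: Robustness Implies Accuracy Loss and Disparity

In this section we show that, whatever the noise, classes at separation of order $D$ can be nearly indistinguishable under attack.

### 3.1 Main Results

We begin with a general inequality and then derive its consequences for accuracy and disparity. Proofs are in Appendix A.

**Theorem 3.1.** *For every norm, every regular noise and every $s>0$, there is $\theta$ with $\|\theta\|_Z\ge s$ such that every classifier satisfies*
$$\ell^+_{\rm std}(f)+\ell^-_{\rm rob}(f)\ge1-\delta,\qquad \ell^-_{\rm std}(f)+\ell^+_{\rm rob}(f)\ge1-\delta. \tag{3}$$
*This holds with each of the following choices of $\delta$:*

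- *(a) $\delta=C\kappa^{-1}\sqrt{s/D}$;*
- *(b) $\delta=C\kappa^{-4}(\log d)^{12}\,s/D$;*
- *(c) $\delta=C\kappa^{-2}\,s/D$, if the norm is $\ell_p$ with $1\le p\le\infty$.*

*In (b) and (c), $\theta$ equals $s$ times a vector that does not depend on $s$.*

**The balanced case: loss of standard accuracy.** For $R=1$, define the fraction of the advantage that can always be retained:
$$\mathrm{Ret}(Z):=\inf_{\theta\ne0}\ \sup_{f\text{ minimally robust}}\frac{\mathrm{Adv}(f)}{\mathrm{Adv}(f_{\rm Bayes})}.$$
If robustness costs no accuracy, then $\mathrm{Ret}(Z)=1$.

**Theorem 3.2.** *For every norm on $\mathbb R^d$,*
$$\frac1D\ \le\ \sup_{Z\text{ regular}}\mathrm{Ret}(Z)\ \le\ \frac{C(\log d)^{12}}{\kappa^4D}.$$
*For $\ell_p$, the upper bound improves to $C\kappa^{-2}d^{-|1/2-1/p|}$.*

Thus no choice of tails or of dependence between coordinates does substantially better than a Gaussian. Under $\ell_\infty$ or $\ell_1$ attacks, the best possible guarantee has order $1/\sqrt d$.

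**The imbalanced case: nearly maximal accuracy disparity.** The upper bound in Theorem 3.2 is witnessed by weak signals. The next result concerns strong ones.

**Theorem 3.3.** *Let $R>1$ and $\gamma\in(0,1)$, and put $s=c\big(\kappa\gamma\frac{R-1}{R+1}\big)^2D$. For every regular noise, there is $\theta$ with $\|\theta\|_Z\ge s$ such that every minimally robust classifier has*
$$AD(f)\ge1-\gamma .$$
*For the same $\theta$, both class-wise standard losses of the Bayes classifier are at most $R\,\psi(s)$ in the following cases.*

- *If $Z$ is log-concave, then $\psi(s)=e^{-s}$.*
- *If $Z$ is an invertible linear image of a vector with i.i.d. coordinates of finite Fisher information, then $\psi$ depends only on the law of one coordinate, and $\psi(s)\to0$ as $s\to\infty$.*

**Remark 3.4.** The second case includes independent symmetric $\alpha$-stable coordinates for every $\alpha\in(0,2]$. For Cauchy noise under $\ell_\infty$ attacks, Hu et al. (2023, Theorems 4.5 and 4.7) give regimes in which robustness preserves or reduces the disparity of linear classifiers. Over all classifiers, the same noise and norm admit centers at which robustness raises the disparity from $o(1)$ to $1-o(1)$ as $d\to\infty$.

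The order $D$ of the separation in Theorem 3.3 cannot be improved for any norm.

**Proposition 3.5.** *Let $Z$ be a standard Gaussian vector for the inner product in (1). For every $\theta\neq0$, some linear classifier satisfies*
$$\ell^\pm_{\rm std}\le\Phi(-|\theta|/D),\qquad \ell^\pm_{\rm rob}\le\Phi\big(-(1-\kappa)|\theta|/D\big).$$
*Consequently, every optimal robust classifier has $|AD|\le(R+1)\,\Phi\big(-(1-\kappa)\|\theta\|_Z/D\big)$.*

### 3.2 An Illustrating Example

In Gaussian models, the trade-off is usually explained by a mismatch between the geometry of the noise and that of the attack (Ilyas et al., 2019; Bhagoji et al., 2019). It can also occur when the two geometries coincide.

Let $Z$ be uniform on $[-1,1]^d$ and let the attack norm be $\ell_1$. Then $\|u\|_Z=\|u\|_1$ for all $u$. Shifting each class by a fixed vector therefore leaves at least a fraction $1-\kappa$ of the separation.

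Take $\theta=(s/d)(1,\dots,1)$ with $s=d^{1/4}$. The balanced Bayes error is $\frac12(1-s/d)^d\le\frac12e^{-s}$, because some coordinate of a typical sample lies outside the other class's cube. Nevertheless, (3) holds with $\delta=O(\kappa^{-1}d^{-1/4})$. This follows from Lemma A.1 with $h=0$, the proof of Proposition A.2(c), and the symmetry of the cube. For fixed $\kappa$ and $R>1$, every minimally robust classifier then misclassifies almost the whole minority class. The attack responsible must depend on the sample.

### 3.3 Connection to Factorization through Hilbert Space

The number $D$ enters through a classical duality theorem (Lindenstrauss and Pełczyński, 1968; Kwapień, 1972; see Pisier, 1986, Chapter 2). It states that $D$ is the least constant such that
$$\sum_i\Big\|\sum_jU_{ij}u_j\Big\|^2\le D^2\sum_j\|u_j\|^2 \tag{4}$$
for all finite families $(u_j)$ in $\mathbb R^d$ and all matrices $U$ of operator norm at most one.

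Take a nearly extremal family, and suppose that every direction $v_i=\sum_jU_{ij}u_j$ has a good robust classifier. Mixing smoothed versions of these classifiers by $U^\top$ gives one statistic for each $u_j$, which we clip. The clipped parts are bounded, so (2) limits their response to a shift. At each input only a small weighted fraction of the statistics is clipped, so by (4) the remainder corresponds to a small, input-dependent perturbation.

This proves part (a) of Theorem 3.1. For part (b), the perturbation must be small for every $i$ at once. Lemma A.3 achieves this by clipping in logarithmically many rounds.

## 4. Beyond Orders of Magnitude: When Robustness Is Exactly Free

Section 3 is informative when $D$ is large. We now give exact results that apply to every norm. Let $R=1$. We say that robustness is *free* for a family of classifiers if, for every $\theta\ne0$ and every $\varepsilon\in(0,\|\theta\|)$, one member minimizes both $\ell_{\rm std}$ and $\ell_{\rm rob}$ over the family. Proofs are in Appendix B.

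### 4.1 Over All Classifiers, Only Euclidean Attacks Can Be Free

**Theorem 4.1.** *Let $g$ be positive and continuous. Robustness is free for the family of all classifiers if and only if $\|\cdot\|$ comes from an inner product and $g(x)$ is a nonincreasing function of $\|x-x_0\|$ for some $x_0$.*

The theorem assumes no symmetry, unimodality or moment condition.

### 4.2 Linear Classifiers Admit More Exceptions

Write $Q_w(t):=\Pr(|w^\top Z|\le t)$. Linear classifiers have the form $\mathrm{sgn}(w^\top x+b)$, with constants included.

**Theorem 4.2.** *Suppose that each $w^\top Z$, $w\ne0$, has an even density that is nonincreasing on $(0,\infty)$. Robustness is free for linear classifiers if and only if there is a function $Q$ such that $Q_w\le Q$ whenever $\|w\|_*=1$, with $Q_w=Q$ at every extreme point of the dual unit ball.*

**Remark 4.3.** For i.i.d. symmetric $\alpha$-stable coordinates, $w^\top Z$ is distributed as $\|w\|_\alpha Z_1$. So linear $\ell_p$ robustness is free exactly when $1<p<\infty$ and $\alpha=p/(p-1)$, or when $p=\infty$ and $\alpha\le1$. This completes the first case of Hu et al. (2023, Theorem 4.1). By Theorem 4.1, only $\alpha=p=2$ survives when nonlinear classifiers are allowed.

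**Remark 4.4.** For a smooth attack norm, the condition says that $w^\top Z/\|w\|_*$ has the same law for all $w\neq0$. Such vectors are the multidimensional versions of Eaton (1981). Results of Lisitsky and Zastavnyi (see Koldobsky, 2009) show that none exists for $\ell_p$ attacks with $1<p<2$ and $d\ge3$.

## 5. Related Work

**Robustness and Fairness.** Xu et al. (2021) trace class-wise disparity to unequal variances, and Hu et al. (2023) trace it to class imbalance. Dobriban et al. (2020) derive optimal robust classifiers for imbalanced Gaussian classes. Zhang et al. (2026) use a Gaussian model to study long-tailed adversarial training. These analyses fix a parametric family of noise, whereas our bounds hold for all regular noise distributions.

**Robustness and (Standard) Accuracy.** Tsipras et al. (2019) prove a trade-off over all classifiers for one distribution. Bhagoji et al. (2019) and Pydi and Jog (2020) express the optimal robust loss through optimal transport. Bungert et al. (2021) interpret adversarial training as perimeter regularization, a viewpoint reflected in Lemma A.1. Morris et al. (2026) bound the distance between robust and Bayes classifiers for small attack radii.

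*Comparison with the two closest lines of work.* Bhagoji et al. (2019) observe that, for Gaussian noise, robustness is free when the attack ball matches the covariance, and that a mismatch creates a trade-off. Theorem 4.1 shows that this situation and its elliptical analogues are the only free ones among all positive continuous densities.

Lower bounds for randomized smoothing show that no noise is well adapted to $\ell_p$ when $p>2$ (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020). Our short argument for $p\ge2$ uses the cotype obstruction identified by Yang et al. That obstruction is absent for $p<2$, as Section 3.2 illustrates. The matching bounds for $p<2$ and for general norms are, to our knowledge, new.

## 6. Conclusion, Limitation and Future Directions

For classes that differ by a translation, the unavoidable price of adversarial robustness is set by the distance of the attack norm from Euclidean. The same quantity governs the loss of accuracy and the onset of nearly maximal disparity.

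**Limitation.** Our lower bounds concern worst-case class centers, at which the optimal robust loss is itself close to trivial. Theorem 3.2 uses weak signals, and we prove near-perfect Bayes accuracy only for the noise families in Theorem 3.3. The constants, the powers of $\kappa$ and the logarithmic exponent are not optimized.

**Future directions.** We do not know whether the logarithms in Theorem 3.2 can be removed for every norm. It would also be interesting to prove Theorem 4.1 assuming freeness at a single value of $\kappa$, and to treat classes of different shapes.

## References

- Bhagoji, A. N., Cullina, D., and Mittal, P. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.
- Billingsley, P. Convergence of types in $k$-space. Z. Wahrscheinlichkeitstheorie verw. Gebiete, 1966.
- Blum, A., Dick, T., Manoj, N., and Zhang, H. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. JMLR, 2020.
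- Bungert, L., García Trillos, N., and Murray, R. The geometry of adversarial training in binary classification. arXiv:2111.13613, 2021.
- Dobriban, E., Hassani, H., Hong, D., and Robey, A. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.
- Eaton, M. On the projections of isotropic distributions. Ann. Statist., 1981.
- Hu, Y., Wu, F., Zhang, H., and Zhao, H. Understanding the impact of adversarial robustness on accuracy disparity. ICML, 2023.
- Ilyas, A., Santurkar, S., Tsipras, D., Engstrom, L., Tran, B., and Madry, A. Adversarial examples are not bugs, they are features. NeurIPS, 2019.
- Koldobsky, A. Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433, 2009.
- Kumar, A., Levine, A., Goldstein, T., and Feizi, S. Curse of dimensionality on randomized smoothing for certifiable robustness. ICML, 2020.
- Kwapień, S. Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. Studia Math., 1972.
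- Lindenstrauss, J. and Pełczyński, A. Absolutely summing operators in $\mathcal L_p$-spaces and their applications. Studia Math., 1968.
- Lyubarskii, Y. and Vershynin, R. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.
- Morris, R., Murray, R., and Stinson, K. On the tradeoff between robustness and geometric accuracy in adversarial training. arXiv:2610.22955, 2026.
- Pisier, G. *Factorization of Linear Operators and Geometry of Banach Spaces.* AMS, 1986.
- Pydi, M. S. and Jog, V. Adversarial risk via optimal transport and optimal couplings. ICML, 2020.
- Tsipras, D., Santurkar, S., Engstrom, L., Turner, A., and Madry, A. Robustness may be at odds with accuracy. ICLR, 2019.
- Vaidya, P. M. A new algorithm for minimizing convex functions over convex sets. Math. Programming, 1996.
- Xu, H., Liu, X., Li, Y., Jain, A. K., and Tang, J. To be robust or to be fair: Towards fairness in adversarial training. ICML, 2021.
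- Yang, G., Duan, T., Hu, J. E., Salman, H., Razenshteyn, I., and Li, J. Randomized smoothing of all shapes and sizes. ICML, 2020.
- Zhang, L., Guo, Y., Li, Y., Shi, J., and Liu, X. Taming the long tail: Rebalancing adversarial training via adaptive perturbation. arXiv:2605.13395, 2026.

## Appendix A. Omitted Proofs from Section 3

In $\mathbb R^d$, unit vectors, distances and Lipschitz constants refer to $\|\cdot\|$. Put $L:=\max_{\|u\|=1}\|u\|_Z$. For a unit vector $v$, $\eta\in(0,1)$ and $\Lambda\in(0,\infty]$, define
$$S_{\eta,\Lambda}(v):=\sup_F\ \mathbb E\big[\partial_vF(Z)-\eta\|\nabla F(Z)\|_*\big].$$
The supremum is over Lipschitz $F:\mathbb R^d\to[-1,1]$ with Lipschitz constant at most $\Lambda$. It is finite by (2), and it is even in $v$ because $F$ can be replaced by $-F$. Lipschitz functions are differentiable almost everywhere and $Z$ has a density, so all derivatives below exist almost surely.

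### A.1 From Classifiers to Lipschitz Functions

**Lemma A.1.** *Let $\theta=rv+h$, where $\|v\|=1$, $r>0$ and $\|h\|\le\kappa r/8$. Then (3) holds with $\delta=2rS_{\eta,\Lambda}(v)$, where $\eta=\kappa/8$ and $\Lambda=4/(\kappa r)$.*

*Proof.* Note that $\varepsilon\ge7\kappa r/8$. Let $A=\{f=+1\}$. If $A$ is empty, the first inequality in (3) is trivial. Otherwise choose a nonincreasing $C^1$ function $\phi$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[3\kappa r/8,\infty)$, and has $|\phi'|\le\Lambda$. For $\sigma\in[-r,r]$, set
$$F_\sigma(z):=\phi\big(\mathrm{dist}(z+h+\sigma v,A)-\eta(r-\sigma)\big).$$

If $z+\theta\in A$, then $F_r(z)=1$. Hence $\mathbb EF_r(Z)\ge1-\ell^+_{\rm std}$.

If $F_{-r}(z)>0$, then $\mathrm{dist}(z-\theta,A)<3\kappa r/8+2\eta r+2\|h\|\le\varepsilon$. Hence $\mathbb EF_{-r}(Z)\le\ell^-_{\rm rob}$.

The distance function is $1$-Lipschitz, so $\|\nabla F_\sigma\|_*\le|\phi'|$, with $\phi'$ evaluated at the same argument as $\phi$. By dominated convergence,
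$$\frac{d}{d\sigma}\mathbb EF_\sigma(Z)=\mathbb E\big[\partial_vF_\sigma(Z)-\eta|\phi'|\big]\le S_{\eta,\Lambda}(v).$$
Integrating over $[-r,r]$ gives the first inequality. For the second, replace $(v,h,A)$ by $(-v,-h,\{f=-1\})$. ∎

### A.2 Finding a Hard Direction

**Proposition A.2.** *For $\eta\in(0,1)$ and $\Lambda\in(0,\infty)$, each of the following holds for some unit vector $v$:*

- *(a) $S_{\eta,\Lambda}(v)\le4\sqrt{L\Lambda/D}$;*
- *(b) $S_{\eta,\infty}(v)\le C\eta^{-3}(\log d)^{12}L/D$;*
- *(c) $S_{\eta,\infty}(v)\le C\eta^{-1}L/D$, if the norm is $\ell_p$.*

Since $D$ is optimal in (4), we can fix nonzero vectors $u_j$, a contraction $U$, and nonzero vectors $v_i=\sum_jU_{ij}u_j$ such that
$$\sum_j\|u_j\|^2=1,\qquad D':=\Big(\sum_i\|v_i\|^2\Big)^{1/2}\ge D/2. \tag{5}$$
Put $a_i=\|v_i\|/D'$ and $b_j=\|u_j\|$, so that $\sum_ia_i^2=\sum_jb_j^2=1$.

*Proof of (a).* Let $F_i:\mathbb R^d\to[-1,1]$ be arbitrary $\Lambda$-Lipschitz functions, and put $G_j=\sum_iU_{ij}a_iF_i$. Then
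$$\sum_jG_j^2\le1,\qquad \sum_ia_i\,\partial_{v_i}F_i=\sum_j\partial_{u_j}G_j .$$
For $\lambda>0$, let $H_j$ be $G_j$ clipped to $[-\lambda b_j,\lambda b_j]$. By (2),
$$\sum_j\mathbb E\,\partial_{u_j}H_j(Z)\le\sum_j\lambda b_j\cdot Lb_j=\lambda L.$$

At a point $z$, the set $J=\{j:|G_j(z)|>\lambda b_j\}$ satisfies $\sum_{j\in J}b_j^2\le\lambda^{-2}$. For almost every $z$, Cauchy–Schwarz and (4), applied to $(u_j)_{j\in J}$, give
$$\sum_j\partial_{u_j}(G_j-H_j)=\sum_{j\in J}\partial_{u_j}G_j=\sum_ia_i\Big\langle\nabla F_i,\sum_{j\in J}U_{ij}u_j\Big\rangle\le\frac{\Lambda D}{\lambda}.$$
Choosing $\lambda=\sqrt{\Lambda D/L}$ yields
$$D'\sum_ia_i^2\,\mathbb E\,\partial_{v_i/\|v_i\|}F_i(Z)\le2\sqrt{L\Lambda D}.$$
Take the supremum over each $F_i$ separately. Since $D'\ge D/2$ and $\sum_ia_i^2=1$, one of the vectors $v_i/\|v_i\|$ satisfies (a). ∎

*Proof of (c).* Let $\omega$ be uniform on $\{\pm1\}^d$, and let $e_1,\dots,e_d$ be the coordinate vectors.

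Suppose that $p\ge2$. Write the measures $\partial_jg$ as densities with respect to a common measure. The inequalities of Khintchine and Minkowski give
$$Ld^{1/p}\ge\mathbb E_\omega\|\omega\|_Z\ge c\Big(\sum_j\|e_j\|_Z^2\Big)^{1/2}.$$
So some $e_j$ has $\|e_j\|_Z\le CL/D$, and (2) finishes this case.

Suppose that $p<2$. Given Lipschitz functions $F_\omega:\mathbb R^d\to[-1,1]$, put $G_j=\mathbb E_\omega[\omega_jF_\omega]$. Bessel's inequality gives $\sum_jG_j^2\le1$. Let $H_j$ be $G_j$ clipped at $\lambda=1/(\eta\sqrt d)$. At each point, the set $J$ of clipped indices has at most $\eta^2d$ elements. The restriction $\omega_J$ of any $\omega$ to $J$ therefore has $\|\omega_J\|_p\le\eta d^{1/p}$. Almost everywhere,
$$\mathbb E_\omega\partial_\omega F_\omega=\sum_j\partial_jH_j+\mathbb E_\omega\langle\nabla F_\omega,\omega_J\rangle\le\sum_j\partial_jH_j+\eta d^{1/p}\,\mathbb E_\omega\|\nabla F_\omega\|_* .$$
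By (2), $\sum_j\mathbb E\,\partial_jH_j(Z)\le d\lambda L$. Dividing by $d^{1/p}$ and taking suprema gives
$$\mathbb E_\omega S_{\eta,\infty}(d^{-1/p}\omega)\le L/(\eta D).\qquad∎$$

Part (b) needs a bounded map whose partial derivatives are all close to those of a given linear map. Repeated clipping is familiar from the work of Lyubarskii and Vershynin (2010) on Kashin representations. Step 1 below adapts a leverage-score calculation from interior-point methods (Vaidya, 1996).

**Lemma A.3.** *Let $E\subseteq\mathbb R^n$ be a subspace, and let $\Xi:\mathbb R^n\to E$ be a linear $\ell_2$-contraction with columns $\xi_1,\dots,\xi_n$. For every $\tau\in(0,1)$, there is a smooth map $\Psi:[-1,1]^n\to E$ such that, at every point and for every $i$,*
$$\|\partial_i\Psi-\xi_i\|_2\le\tau,\qquad\|\Psi\|_\infty\le C\tau^{-3}\log^4(2n).$$

*Proof.* Set $K=\lceil\log_2(2n)\rceil$ and $\lambda=128K^2/\tau^3$.

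**Step 1: clipping inside $E$.** For $z\in E$, define
$$\pi(z):=\operatorname*{arg\,min}_{x\in E}\ \lambda^2\sum_j\cosh(x_j/\lambda)-\langle z,x\rangle .$$
Write $x=\pi(z)$ and $k_j=\cosh(x_j/\lambda)$. The Hessian of the objective is the compression of $\mathrm{diag}(k_j)$ to $E$, and it dominates the identity. So $\pi$ is smooth and $\pi(0)=0$. Its derivative $N=N(z)$ is the inverse of that compression, so $0\prec N\preceq I$ and $\|x\|_2\le\|z\|_2$.

Comparing the objective at $x$ and at $0$ gives $\lambda^2\sum_j(k_j-1)\le\|z\|_2^2$. Hence
$$\|\pi(z)\|_\infty\le\lambda\log(2n+2)\quad\text{whenever }\|z\|_2^2\le n. \tag{6}$$

Let $\rho_i(z):=\langle\xi_i,(I-N)\xi_i\rangle$. We claim that
$$\|(I-N)\xi_i\|_2^2\le\rho_i,\qquad\sum_i\rho_i\le\frac{\|z\|_2^2}{\lambda^2},\qquad\|d\rho\|_2\le\frac{\|dz\|_2}{\lambda}. \tag{7}$$
The first bound follows from $0\preceq I-N\preceq I$. For the second, use $\Xi\Xi^\top\preceq I$ and Cauchy's interlacing theorem:
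$$\sum_i\rho_i\le\mathrm{tr}_E(I-N)\le\sum_j(1-1/k_j)\le\|x\|_2^2/\lambda^2.$$
For the third, differentiating the inverse gives
$$d\rho_i=\lambda^{-1}\sum_j\sinh(x_j/\lambda)\,(N\xi_i)_j^2\,dx_j .$$
Since $|\sinh|\le\cosh$ and $\|dx\|_2\le\|dz\|_2$, it suffices to show that the matrix with entries $k_j(N\xi_i)_j^2$ has operator norm at most one. Its $i$-th row sum is $\langle\xi_i,N\xi_i\rangle\le1$. Let $q_j$ be the projection of the $j$-th coordinate vector onto $E$. The $j$-th column sum is
$$k_j\|\Xi^\top Nq_j\|_2^2\le k_j\langle q_j,Nq_j\rangle\le1,$$
where the last step uses $N^{-1}\succeq k_jq_jq_j^\top$. Schur's test completes the proof of (7).

**Step 2: postponing the distorted coordinates.** Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$, equals $1$ on $[\tau^2/4,\infty)$, and has $0\le\chi'\le8/\tau^2$. Write $\circ$ for the coordinatewise product. For $t\in[-1,1]^n$, consider the following equations in $\beta\in\mathbb R^n$:
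$$\beta_i=\chi(\rho_i(z)),\qquad z=\Xi\big((1-\beta)\circ t\big).$$
By (7), the right side is $\zeta$-Lipschitz in $\beta$, where $\zeta=8/(\tau^2\lambda)=\tau/(16K^2)$. So there is a unique solution $\beta(t)\in[0,1]^n$, and it is smooth by the implicit function theorem. Also $\|d\beta\|_2\le\zeta(\|dt\|_2+\|d\beta\|_2)$, which gives $\|d\beta\|_2\le2\zeta\|dt\|_2$.

Put $t'=\beta\circ t\in[-1,1]^n$. Then $z=\Xi(t-t')$ and $\|z\|_2\le\|t\|_2$. By (7),
$$\|t'\|_2^2\le\sum_i\beta_i\le\frac8{\tau^2}\sum_i\rho_i(z)\le\frac14\|t\|_2^2 .$$

**Step 3: iteration.** Start from $t^0=t$, and let $\beta^m,z^m,t^{m+1}$ be the output of Step 2 at $t^m$. Then $\|t^K\|_2\le1$. Define
$$\Psi(t):=\sum_{m<K}\pi(z^m)+\Xi t^K .$$
By (6), $\|\Psi\|_\infty\le K\lambda\log(2n+2)+1$, as required. Since $\Xi t=\sum_{m<K}z^m+\Xi t^K$,
$$\xi_i-\partial_i\Psi=\sum_{m<K}\big(I-N(z^m)\big)\,\partial_iz^m .$$

Write $\partial_it^m=\mu_me_i+h_m$, where $\mu_m=\prod_{l<m}\beta^l_i$ and $h_0=0$. The product rule gives $\|h_{m+1}\|_2\le\|h_m\|_2+2\zeta(1+\|h_m\|_2)$. Thus $\|h_m\|_2\le(1+2\zeta)^K-1\le4\zeta K$ for $m\le K$. Moreover,
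$$\partial_iz^m=(\mu_m-\mu_{m+1})\,\xi_i+\Xi(h_m-h_{m+1}).$$
If $\mu_m>\mu_{m+1}$, then $\beta_i^m<1$, so $\rho_i(z^m)<\tau^2/4$ and $\|(I-N(z^m))\xi_i\|_2\le\tau/2$. The numbers $\mu_m-\mu_{m+1}$ are nonnegative and sum to at most one. Therefore
$$\|\xi_i-\partial_i\Psi\|_2\le\tau/2+8\zeta K^2=\tau.\qquad∎$$

*Proof of Proposition A.2(b).* Put $\Gamma=2e(1+\log d)$.

**Step 1: a large determinant.** Take the family in (5). Choose $w_i$ with $\|w_i\|_*=1$ and $w_i^\top v_i=\|v_i\|$. The matrix $M_{ij}=a_iw_i^\top u_j$ has rank at most $d$, and $\sum_{ij}U_{ij}M_{ij}=D'$. Its nuclear norm is therefore at least $D/2$. So for some $n\le d$, its $n$-th singular value satisfies $n\sigma_n(M)\ge D/(2+2\log d)$.

Let $\Delta$ be the largest absolute value of an $n\times n$ minor of the matrix $(w_i^\top u_j/b_j)$. By Cauchy–Binet, the squared $n\times n$ minors of $M$ sum to at least $\sigma_n(M)^{2n}$. They sum to at most $\Delta^2/(n!)^2$, because $\sum_{|I|=n}\prod_{i\in I}a_i^2\le1/n!$ and likewise for $b$. Hence $\Delta\ge n!\,\sigma_n(M)^n\ge(D/\Gamma)^n$.

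After relabeling, we have unit vectors $\hat u_1,\dots,\hat u_n$ and dual unit vectors $w_1,\dots,w_n$ such that the matrix $A=(w_i^\top\hat u_j)$ satisfies $|\det A|\ge(D/\Gamma)^n$.

**Step 2: a well-conditioned subspace.** By (1), $|\hat u_j|\le1$ and each $w_i$ has dual Euclidean norm at most $D$. So the singular values of $A/D$ sum to at most $n$. Since $x\le e^{x/e}$, the product of any subset of them is at most $e^{n/e}$. Comparing with the determinant gives
$$\sigma_{\lfloor n/2\rfloor+1}(A)\ge D\,(\Gamma e^{1/e})^{-2}\ge D/(3\Gamma^2).$$

Let $Tx=\sum_jx_j\hat u_j$. Let $E\subseteq\mathbb R^n$ be spanned by the eigenvectors with eigenvalue at most $4$ of the Gram matrix of the $\hat u_j$, taken in the inner product of (1). This matrix has trace at most $n$, so $E$ has codimension less than $n/4$. By (1),
$$\|Tx\|\le2D\|x\|_2\quad\text{for }x\in E. \tag{8}$$

The restriction of $A$ to $E$ has more than $n/4$ singular values that are at least $D/(3\Gamma^2)$. By polar decomposition, some contraction $\Xi:\mathbb R^n\to E$ satisfies $\mathrm{tr}(A\Xi)\ge nD/(12\Gamma^2)$. Let $\xi_i$ be its columns and put $\tilde v_i=T\xi_i$. Then $\sum_i\|\tilde v_i\|\ge\sum_iw_i^\top\tilde v_i=\mathrm{tr}(A\Xi)$. Consequently, the set $\mathcal I=\{i:\|\tilde v_i\|\ge D/(24\Gamma^2)\}$ satisfies
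$$\sum_{i\in\mathcal I}\|\tilde v_i\|\ge nD/(24\Gamma^2). \tag{9}$$

**Step 3: putting together.** Apply Lemma A.3 with $\tau=\eta/(48\Gamma^2)$. By (8), $\|T\partial_i\Psi-\tilde v_i\|\le\eta\|\tilde v_i\|$ for $i\in\mathcal I$.

Take arbitrary Lipschitz functions $F_i:\mathbb R^d\to[-1,1]$ for $i\in\mathcal I$, and set $F_i=0$ otherwise. Put $H_j=\Psi_j(F_1,\dots,F_n)$. By the chain rule, almost everywhere,
$$\sum_j\partial_{\hat u_j}H_j=\sum_{i\in\mathcal I}\langle\nabla F_i,T\partial_i\Psi\rangle\ge\sum_{i\in\mathcal I}\big(\partial_{\tilde v_i}F_i-\eta\|\tilde v_i\|\,\|\nabla F_i\|_*\big).$$
By (2), the expectation of the left side is at most $nL\sup\|\Psi\|_\infty$. Take suprema over the $F_i$ and use (9). For some $i\in\mathcal I$,
$$S_{\eta,\infty}\big(\tilde v_i/\|\tilde v_i\|\big)\le\frac{24\Gamma^2L}{D}\sup\|\Psi\|_\infty\le\frac{C(\log d)^{12}L}{\eta^3D}.\qquad∎$$

### A.3 Proof of the Main Results

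*Proof of Theorem 3.1.* Set $r=8s/(\kappa L)$, $\eta=\kappa/8$ and $\Lambda=4/(\kappa r)$. Take $v$ from the corresponding part of Proposition A.2, and a unit vector $u_*$ with $\|u_*\|_Z=L$. By the triangle inequality, one of the two vectors
$$\theta=r\,(v\pm\kappa u_*/8)$$
has $\|\theta\|_Z\ge\kappa rL/8=s$. Lemma A.1 gives (3) with $\delta=2rS_{\eta,\Lambda}(v)\le2rS_{\eta,\infty}(v)$. Substituting the three bounds of Proposition A.2 gives the three values of $\delta$. In (b) and (c), neither $v$ nor the sign depends on $s$. ∎

*Proof of Proposition 3.5.* Choose $w$ with $\|w\|_*=1$ and $w^\top\theta=\|\theta\|\ge|\theta|$. By (1), $w^\top Z$ has standard deviation at most $D$. At either center, the classifier $\mathrm{sgn}(w^\top x)$ has margin $\|\theta\|$, and margin $(1-\kappa)\|\theta\|$ under attack. This gives the two displayed bounds.

An optimal robust classifier has no larger robust loss, and each of its class-wise standard losses is at most $R+1$ times its robust loss. Finally, $\|\theta\|_Z\le|\theta|$. ∎

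*Proof of Theorem 3.2.* For the Gaussian noise of Proposition 3.5, $\mathrm{Adv}(f_{\rm Bayes})=\Phi(|\theta|)-\frac12$. The linear classifier given there is minimally robust, and concavity of $\Phi$ on $[0,\infty)$ gives
$$\Phi(|\theta|/D)-\tfrac12\ge\big(\Phi(|\theta|)-\tfrac12\big)/D .$$
This proves the lower bound.

For the upper bound, averaging the two inequalities in (3) gives $\ell_{\rm std}+\ell_{\rm rob}\ge1-\delta$. So every minimally robust classifier has $\mathrm{Adv}(f)\le\delta$. Use part (b) or (c) of Theorem 3.1 and let $s\downarrow0$. The direction of $\theta$ is fixed, so
$$\mathrm{Adv}(f_{\rm Bayes})=\frac14\int|g(x-\theta)-g(x+\theta)|\,dx=\big(\tfrac12+o(1)\big)\|\theta\|_Z\ge\big(\tfrac12+o(1)\big)s .$$
Hence $\mathrm{Ret}(Z)\le2\delta/s$. ∎

*Proof of Theorem 3.3.* For small enough $c$, Theorem 3.1(a) gives (3) with $\delta\le\gamma(R-1)/(R+1)$. If $f$ is minimally robust, then
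$$1\ge R\ell^-_{\rm rob}+\ell^+_{\rm rob}\ge R\ell^-_{\rm rob}+\ell^+_{\rm std}\ge(R-1)\ell^-_{\rm rob}+1-\delta .$$
Thus $\ell^-_{\rm rob}\le\delta/(R-1)$, and $AD(f)\ge1-\delta-2\ell^-_{\rm rob}\ge1-\gamma$.

Let $\mathrm{ov}(\theta)=\int\min\{g(x-\theta),g(x+\theta)\}\,dx$. The Bayes classifier has $R\ell^-_{\rm std}+\ell^+_{\rm std}\le R\,\mathrm{ov}(\theta)$, so it remains to bound this overlap.

If $g$ is log-concave, then $t\mapsto\mathrm{ov}(t\theta)$ is log-concave by Prékopa's theorem. At $t=0$ it has value $1$ and right derivative $-\|\theta\|_Z$. Hence $\mathrm{ov}(\theta)\le e^{-s}$.

In the second case, overlap and separation are unchanged when one invertible linear map is applied to both $Z$ and $\theta$. So we may assume that the coordinates are i.i.d., with density $g_1$ and Fisher information $\mathcal J$. Then $s\le\|\theta\|_Z\le\sqrt{\mathcal J}\,\|\theta\|_2$, and
$$\mathrm{ov}(\theta)\le\prod_ja(\theta_j),\qquad a(t):=\int\sqrt{g_1(x-t)g_1(x+t)}\,dx .$$
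By Plancherel's theorem, $a$ is the characteristic function of a law with a density. So $a(t)\to0$ as $|t|\to\infty$, and $a(t)\le e^{-c_1\min(t^2,1)}$ for some $c_1>0$ depending only on $g_1$. For $s\ge1$, distinguishing whether some $|\theta_j|$ exceeds $\sqrt s$ gives
$$\mathrm{ov}(\theta)\le\max\Big\{\sup_{|t|\ge\sqrt s}a(t),\ e^{-c_1s/\mathcal J}\Big\}=:\psi(s).$$
For $s<1$, take $\psi(s)=1$. ∎

## Appendix B. Omitted Proofs from Section 4

### B.1 Proof of Theorem 4.1

Identify a classifier with its positive region $A$, and display the dependence of the losses on the center. Let $B$ be the closed unit ball, $v$ a unit vector, $0<\varepsilon<t$ and $t'=t-\varepsilon$. The convex set $C_\varepsilon=\varepsilon(v+B)$ contains $0$, so it increases with $\varepsilon$.

At $\theta=tv$ we have $\ell^+_{\rm rob}\ge\Pr(Z+t'v\notin A)$ and $\ell^-_{\rm rob}=\Pr(Z-t'v\in A+C_\varepsilon)$. Hence
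$$2\ell_{\rm rob}(A;tv)\ge2\ell_{\rm std}(A;t'v)+\Pr\big(Z-t'v\in(A+C_\varepsilon)\setminus A\big). \tag{10}$$
If $\|w\|_*=w^\top v=1$, every half-space $A=\{w^\top x>b\}$ satisfies
$$\ell_{\rm rob}(A;tv)=\ell_{\rm std}(A;t'v). \tag{11}$$

**Sufficiency.** The half-space bounded by the hyperplane through $x_0$ orthogonal to $v$ is Bayes for every positive multiple of $v$. By (10) and (11), it also minimizes the robust loss.

**Necessity.** Fix a unit vector $v$ at which the norm is differentiable, and let $w$ be the gradient there. Define the open sets
$$G_t^\pm=\{x:\pm(g(x-tv)-g(x+tv))>0\}.$$
Both are nonempty, because $g$ is not periodic and its translates have equal mass. Up to null sets, a Bayes region for $tv$ contains $G_t^+$ and misses $G_t^-$.

Let $w^\top h>0$ and fix $\varepsilon>0$. Differentiability gives $h/m\in C_\varepsilon$ for some integer $m$. Therefore, for every set $A$,
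$$(A+h)\setminus A\ \subseteq\ \bigcup_{k=0}^{m-1}\Big(\big((A+C_\varepsilon)\setminus A\big)+kh/m\Big). \tag{12}$$

*Step 1: some half-space is Bayes.* Fix $t$, let $\varepsilon_n\uparrow t$, and let $A_n$ minimize both losses at radius $\varepsilon_n$. Then $\ell_{\rm rob}(A_n;tv)\le\frac12$. Continuity of translation in $L^1$ gives $\ell_{\rm std}(A_n;(t-\varepsilon_n)v)\to\frac12$. So the last term of (10) tends to zero.

Since $g$ is positive and continuous, the volume of $(A_n+C_{t/2})\setminus A_n$ inside any bounded set tends to zero. By (12), the same holds for $(A_n+h)\setminus A_n$ whenever $w^\top h>0$. Up to a null set, this set contains the fixed open set $(G_t^++h)\cap G_t^-$, which must therefore be empty. Thus $\sup_{G_t^-}w^\top x\le\inf_{G_t^+}w^\top x$, and a half-space with normal $w$ is Bayes for $tv$.

*Step 2: one hyperplane works for all $t$.* Let $0<t'<t$ and $\varepsilon=t-t'$, and let $A$ minimize both losses at $tv$. By Step 1 and (11), $\ell_{\rm rob}(A;tv)$ is at most the Bayes loss at $t'v$. So (10) forces $A$ to be Bayes at $t'v$ as well, and forces $(A+C_\varepsilon)\setminus A$ to be null. By (12), $(G_t^+\cup G_{t'}^+)+h$ misses $G_t^-\cup G_{t'}^-$ whenever $w^\top h>0$.

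Hence there is one number $b$ such that
$$G_t^+\subseteq\{w^\top x>b\},\qquad G_t^-\subseteq\{w^\top x<b\}\qquad\text{for all }t>0. \tag{13}$$
It follows that $g(x-tv)=g(x+tv)$ whenever $w^\top x=b$. In other words, $g$ is invariant under the affine reflection $T_vx=x-2(w^\top x-b)v$.

*Step 3: an invariant inner product.* The rest follows the classical characterization of ellipsoids by reflections. It uses the boundedness of the symmetry group of a distribution (Billingsley, 1966), which we verify directly.

Let $\mathcal G$ be the group of volume-preserving affine maps that preserve $g$. Fix an open Euclidean ball $B_0$, and a ball $B_1$ with $\Pr(Z\notin B_1)<\frac12\Pr(Z\in B_0)$. For $T\in\mathcal G$, the set $TB_0\cap B_1$ has probability at least $\frac12\Pr(Z\in B_0)$. As $g$ is bounded on $B_1$, its volume is bounded below uniformly in $T$. So the shortest axis of the ellipsoid $TB_0$ is bounded below. Its volume is fixed, so its longest axis is bounded above.

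Thus $W=\bigcup_{T\in\mathcal G}TB_0$ is open, bounded and invariant. Let $x_0$ and $\Sigma$ be the mean and covariance of the uniform law on $W$. Every element of $\mathcal G$ fixes $x_0$ and is an isometry for $|x|_\Sigma=(x^\top\Sigma^{-1}x)^{1/2}$.In particular, $T_v$ is an orthogonal reflection, so $w$ is parallel to $\Sigma^{-1}v$. This holds for almost every direction $v$. The locally Lipschitz function $\|x\|/|x|_\Sigma$ therefore has a gradient that is almost everywhere parallel to $\Sigma^{-1}x$. By homogeneity this gradient also annihilates $x$, so it vanishes. Since $d\ge2$, the function is constant, and $\|\cdot\|$ comes from an inner product.

The norm is now differentiable in every direction, so all orthogonal reflections fixing $x_0$ preserve $g$. Hence $g(x)=g_0(\|x-x_0\|)$ for some $g_0$. Applying (13) at $x=x_0-\sigma v$, with $0\le\sigma\le t$, gives $g_0(t+\sigma)\le g_0(t-\sigma)$. So $g_0$ is nonincreasing. ∎

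### B.2 Proof of Theorem 4.2

Normalize $\|w\|_*=1$. Among intervals of a given length, $w^\top Z$ gives the most mass to the centered one. So the supremum over $b$ of the robust accuracy is
$$\tfrac12+\tfrac12Q_w(w^\top\theta-\varepsilon),$$
and $b=0$ attains it when $w^\top\theta\ge\varepsilon$. Setting $\varepsilon=0$ gives the standard accuracy. The function $Q_w(t)$ is jointly continuous, and it is positive exactly when $t>0$.

**Sufficiency.** Choose an extreme point $w$ of the dual ball with $w^\top\theta=\|\theta\|$. For every dual unit vector $w'$ and every $\varepsilon\in[0,\|\theta\|)$,
$$Q_{w'}(w'^\top\theta-\varepsilon)\le Q(\|\theta\|-\varepsilon)=Q_w(w^\top\theta-\varepsilon).$$
So $\mathrm{sgn}(w^\top x)$ minimizes both losses.

**Necessity.** Let $M(\theta)=\max_{\|w\|_*=1}Q_w(w^\top\theta)$, a continuous function. A common minimizer at radius $\varepsilon$ has $w^\top\theta>\varepsilon$ and $Q_w(w^\top\theta)=M(\theta)$. Letting $\varepsilon\uparrow\|\theta\|$ along a subsequence gives a dual unit vector $w_\theta$ with $w_\theta^\top\theta=\|\theta\|$ and $Q_{w_\theta}(\|\theta\|)=M(\theta)$. Hence
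$$w_\theta^\top\theta'\ge\|\theta\|\quad\Longrightarrow\quad M(\theta')\ge M(\theta). \tag{14}$$

We show that $M$ depends only on the norm. Take $\theta'\ne-\theta$ of equal nonzero norm and a large integer $n$. For $-1\le i\le n$, set $\theta_i=\theta+\frac in(\theta'-\theta)$ and $a_i=\|\theta_i\|$. Starting from $c_0=1$, define
$$w_i=w_{c_i\theta_i},\qquad c_{i+1}=c_ia_i/(w_i^\top\theta_{i+1}).$$
Since $w_i^\top\theta_{i+1}=2a_i-w_i^\top\theta_{i-1}$,
$$0\le a_{i+1}-w_i^\top\theta_{i+1}\le a_{i+1}-2a_i+a_{i-1}.$$
The right sides sum to $O(1/n)$, and the $a_i$ are bounded away from zero. So the recursion is well defined and
$$c_n=\prod_{i=0}^{n-1}\frac{a_{i+1}}{w_i^\top\theta_{i+1}}\longrightarrow1.$$
By (14), $M(c_n\theta')\ge M(\theta)$. Letting $n\to\infty$ and exchanging $\theta$ and $\theta'$ gives $M(\theta')=M(\theta)$. Since $d\ge2$, it follows that $M(\theta)=Q(\|\theta\|)$ for some function $Q$.

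Given a dual unit vector $w$, choose a unit vector $v$ with $w^\top v=1$. Then $Q_w(t)\le M(tv)=Q(t)$ for $t>0$. If $w$ is an exposed point of the dual ball, choose $v$ to expose it. Then $w=w_{tv}$ for every $t>0$, so equality holds. By Straszewicz's theorem, every extreme point is a limit of exposed points, and continuity completes the proof. ∎
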